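# Tunneling through relay clusters in the quantum random subcubes model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spin glass phase of the quantum random subcubes model, the ground state jumps from cluster to cluster as the transverse field varies. We ask by which route it tunnels. We assume a finite barrier, a regular concave complexity that is positive at zero energy, and a density between the clustering and satisfiability thresholds. We prove a variational formula for the exponent of the smallest gap in any fixed field interval inside the region of crossings. This gap is exponentially smaller than the square of the gap at the first order transition, whose exponent we also determine. Near that transition the direct route is optimal and the exponent is explicit. For high barriers and in explicit parameter ranges, some with well separated clusters, routes through other clusters are exponentially more efficient.

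---

Quantum annealing of random optimization problems meets two kinds of small gaps. One comes from the first order transition out of the quantum paramagnet [1], the other from crossings between distant localized states [2]. Foini, Semerjian and Zamponi [3] found both by adding a transverse field to the random subcubes model of Mora and Zdeborová [4]. The field favors large clusters, so the ground state changes cluster over a whole range of fields. They expected these crossings to produce exponentially small gaps. The model was studied further in [5], but to our knowledge the exponents have not been determined.

Such gaps are usually estimated from the Hamming distance between the two states, by perturbation theory [2] or forward scattering [6]. The closest rigorous results concern unstructured landscapes, whose wells are single configurations. There the predicted gap at the transition is of order $2^{-N/2}$ [1], and exponential upper bounds that do not identify the rate are proved in [7–9].

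Clusters differ from points in one important respect: the distance between sets does not obey the triangle inequality. A third cluster can be close to both crossing clusters, and there are exponentially many candidates. Does the system tunnel straight across, or does it use other clusters as *relays*? Interaction through non-resonant wells is known in semiclassical analysis for a fixed potential [10]. Here the wells are random, and the useful ones are rare.

We answer this question for finite barriers, under the assumptions stated below. The analysis covers the whole clustered phase, including overlapping clusters. We obtain the exponent of the gap at the crossings as an optimum over relay routes (Theorem 1). We show that the crossings are more than quadratically worse than the first order transition (Theorem 2). Finally, we give parameters for which relays change the exponent once the barrier is high (Theorem 3).

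***Model.—*** A subcube $A$ of $\Omega=\{+,-\}^N$ is a word $a_1\cdots a_N$ in the letters $+,-,*$, where $*$ marks a free spin. Its entropy $s(A)$ is the fraction of free letters. We set $|A\rangle=\bigotimes_i|a_i\rangle$, with $|*\rangle=(|+\rangle+|-\rangle)/\sqrt2$. The letters $+$ and $-$ are said to *conflict*. The *type* of several words is the empirical joint law of their letters.

Let $\nu_s$ give mass $s$ to $*$ and $(1-s)/2$ to each sign. Fix $p\in(0,1)$, write $\nu=\nu_{1-p}$, and take
$$\alpha_{\rm d}=\log_2(2-p)<\alpha<1 .$$
We draw $M=\lfloor2^{N(1-\alpha)}\rfloor$ independent clusters from $\nu^{\otimes N}$ and call their union $\mathcal S$. They are well separated when $\alpha>\alpha_{\rm sep}=1+\frac12\log_2(1-p^2/2)$ [4], which we do not assume.

Independently, the clusters receive i.i.d. energies $e(A)\in[0,e_{\rm m}]$ such that
$$N^{-1}\ln\big[M\,\mathbb P(e(A)\le e)\big]\to\Sigma(e),\qquad 0\le e\le e_{\rm m}.$$
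We assume throughout that $\Sigma$ is continuous, concave, strictly increasing and differentiable on $(0,e_{\rm m}]$, with $\Sigma(0)>0$ and $\Sigma'(e_{\rm m})=0$. The example of [3],
$$\Sigma(ye_{\rm m})=\tfrac13(1-\alpha)(2+y-y\ln y)\ln2, \tag{1}$$
has these properties.

We give $\Omega$ itself the energy $e(\Omega)=V\in(0,\infty)$. The *owner* of a configuration $x$ is the subcube of lowest energy among $\Omega$ and the clusters containing $x$, with ties broken in a fixed order. Let $H_P(x)$ be $N$ times that energy, and
$$H=H_P-\Gamma X,\qquad X=\sum_i\sigma^x_i .$$
For disjoint clusters and $V>e_{\rm m}$ this is the model of [3]. On overlaps we take the minimum of the energies, as in [4], rather than their sum. We write $\Delta(\Gamma)$ for the gap of $H$ and $\psi>0$ for its normalized ground state.

Below, $D(\cdot\|\cdot)$ is the relative entropy in natural units, and "w.h.p." means with probability tending to one. Inequalities between vectors or matrices are entrywise. We write $o_\delta$ for a deterministic quantity, independent of $N$, that tends to zero with $\delta$.

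***Classical geometry.—*** Let $\mathcal R=\{(e,s):D(\nu_s\|\nu)\le\Sigma(e)\}$. We use three facts, which hold w.h.p.

*i)* Every cluster has $(e(A),s(A))$ within $o(1)$ of $\mathcal R$. For every $(e,s)\in\mathcal R$, some cluster has $e(A)\le e+o(1)$ and $s(A)=s+o(1)$. This is the usual binomial counting argument [4].

*ii)* We have $|\mathcal S|/2^N\le N2^{-N(\alpha-\alpha_{\rm d})}$, by Markov's inequality.

*iii)* There are constants $r_0>0$ and $K$ such that no ball of radius $r_0N$ meets more than $K$ clusters. Indeed, for small $r_0$ a given ball meets on average at most $e^{-cN}$ clusters. The failure probability is then at most $2^Ne^{-cKN}$, which is exponentially small for large $K$.

The upper boundary $s_{\max}(e)$ of $\mathcal R$ is strictly concave and increasing, with values in $(1-p,1)$. Hence
$$e_{\rm SG}(\Gamma)=\min_{\mathcal R}(e-\Gamma s)<0$$
has a unique minimizer $(e_*,s_*)$. The function $s_*(\Gamma)$ is continuous and nondecreasing, and it is strictly increasing above $\Gamma_{\rm lc}=1/s'_{\max}(0)$. In example (1), $\Gamma_{\rm lc}=0$.

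The first order transition is at the unique $\Gamma_{\rm c}$ with $e_{\rm SG}=V-\Gamma_{\rm c}$. We put $q=1-s_*$ and $\nu_*=\nu_{s_*}$. Two typical subcubes of entropy $s_*$ are at Hamming distance close to $Nq^2/2$.

***Low-energy states.—*** Let $e_{\rm GS}=\min(e_{\rm SG},V-\Gamma)$, $w(e)=(e-e_{\rm GS})/\Gamma>0$ and $v=w(V)$. Thus $v\ge1$, with strict inequality exactly when $\Gamma<\Gamma_{\rm c}$. Set $g(A)=w(e(A))-s(A)$, and let $w_x,s_x,g_x$ be the values of $w,s,g$ for the owner of $x$. By fact i), $g_x\ge-o(1)$. We work with
$$h=(H-Ne_{\rm GS})/\Gamma=Nw_x-X .$$

By the Feynman–Kac formula, $e^{-th}$ is an integral over $N$-spin paths with Lebesgue measure on the flip times and positive weight $\exp(-N\int w)$. Lowering the potential therefore increases every entry.

Keeping only the paths inside a cluster $A$, or taking $A=\Omega$, gives
$$e^{-th}\ge e^{-Ntg(A)}(1-e^{-2t})^N|A\rangle\langle A| . \tag{2}$$
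Suppose next that two words $A,A'$ differ in at most $\zeta N$ letters, with $\zeta\le1$. We have $e^{-\zeta h}\ge e^{-Nv\zeta}e^{\zeta X}$, and $e^{\zeta\sigma^x}|a\rangle$ dominates both $|a\rangle$ and $\zeta|a'\rangle$. Hence
$$e^{-\zeta h}|A\rangle\ge e^{-Nv\zeta}\zeta^{\zeta N}|A'\rangle=e^{-No_\zeta}|A'\rangle . \tag{3}$$

The next lemma says that a state of low energy is spread out. Discarding boundary edges is in the spirit of [9], and the entropy step is a variant of Herbst's argument [11].

**Lemma 1.** *Fix $r\ge2$. The following holds w.h.p., locally uniformly in $\Gamma>0$, and also after deleting any set of clusters. Let $u\ge0$ be such that $\pi=u^r$ is a probability.*

*(a) $\langle u^{r-1},hu\rangle\ge N\sum_x\pi_xg_x-o(N)$.*

*(b) If $\langle u^{r-1},hu\rangle\le o(N)$, then $\sum_x\pi_xg_x=o(1)$, and the Shannon entropy of $\pi$ satisfies ${\rm Ent}(\pi)\ge N\ln2\sum_x\pi_xs_x-o(N)$.*

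*Proof.* Call an edge of the cube *neutral* if its two ends lie in the same clusters. The number $n_x$ of neutral edges at $x$ is at most $Ns_x$.

Orient every other edge $x\to y$ so that it enters some cluster. A point outside a subcube has at most one neighbor in it, so by fact iii) all out-degrees are at most $K$. Young's inequality gives $u_x^{r-1}u_y+u_xu_y^{r-1}\le C_\epsilon\pi_x+\epsilon\pi_y$. These edges thus contribute at most $KC_\epsilon+\epsilon N$ for every $\epsilon>0$. Therefore
$$\langle u^{r-1},hu\rangle=N\sum_x\pi_xg_x+\sum_x\pi_x(Ns_x-n_x)+\sum_{\rm neutral}(u_x-u_y)(u_x^{r-1}-u_y^{r-1})-o(N).$$
This proves (a).

Under the hypothesis of (b), all three terms are $o(N)$. The last is at least $4(r-1)r^{-2}\sum_{\rm neutral}(\sqrt{\pi_x}-\sqrt{\pi_y})^2$. By Cauchy–Schwarz, $\sum_{\rm neutral}|\pi_x-\pi_y|=o(N)$.

The entropy of $\pi$ is at least the sum of the entropies of each spin given all the others. The binary entropy of $t$ is at least $2\ln2\,\min(t,1-t)$. Hence
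$${\rm Ent}(\pi)\ge2\ln2\sum_{\rm neutral}\min(\pi_x,\pi_y)=\ln2\sum_x\pi_xn_x-o(N),$$
which gives (b). ∎

We draw three consequences. First, (a) and the trial states $|A\rangle$ and $|\Omega\rangle$ show that the lowest eigenvalue $E_0$ of $h$ is $o(N)$. By (b), $\psi^2$ then concentrates on owners of entropy $s_*+o(1)$ when $\Gamma<\Gamma_{\rm c}$, and on the owner $\Omega$ when $\Gamma>\Gamma_{\rm c}$.

Second, differentiating in $t$ and using (a) gives, for $u\ge0$,
$$\|e^{-th}u\|_r\le e^{o(N)t}\|u\|_r . \tag{4}$$

Third, apply (b) to $u=\psi/\|\psi\|_r$. By Jensen's inequality,
$$1=\|\psi\|_r^2\sum_x\pi_x^{2/r}\ge\|\psi\|_\infty^2\,e^{(1-2/r){\rm Ent}(\pi)} .$$
Since $r$ is arbitrary,
$$\|\psi\|^2_\infty\le2^{-Ns_*+o(N)} . \tag{5}$$
If $v=1+o(1)$ and $g$ is bounded away from zero on all clusters present, the same argument gives (5) with $1$ in place of $s_*$.

***Routes between two clusters.—*** Fix $\Gamma<\Gamma_{\rm c}$. A *route* with $k\ge0$ relays consists of the following data.

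*i)* Relay energies $e_1,\dots,e_k\in[0,e_{\rm m}]$.

*ii)* A law $\mu$ of letters $(a,b,c_1,\dots,c_k)$ whose $(a,b)$ marginal is $\nu_*\otimes\nu_*$.

*iii)* A *schedule*, which is a finite sequence of steps with labels $j_l\in\{0,\dots,k\}$ and durations $t_l>0$. Zero and nonzero labels alternate, the first and last labels are zero, and every label occurs.

The label $0$ stands for free flight, and we put $c_0=*$ and $e_0=V$. With $R_*(t)=e^{t\sigma^x}$ and $R_\pm(t)=|\pm\rangle\langle\pm|$, define the ordered product
$$m(a,b,c)=\langle a|\prod_lR_{c_{j_l}}(t_l)|b\rangle>0 .$$
This is the weight of the one-spin paths that obey the letter $c_{j_l}$ throughout each step $l$.

Let $\mu^0=\nu_*\otimes\nu_*\otimes\nu^{\otimes k}$. For $J\subset\{1,\dots,k\}$, let $\mu_J$ be the marginal on $a$, $b$ and $(c_j)_{j\in J}$. Set
$$\mathcal C_J=\sum_{j\in J}\Sigma(e_j)-D(\mu_J\|\mu^0_J),\qquad \mathcal C=\mathcal C_{\{1,\dots,k\}} .$$
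The route is *admissible* if $\mathcal C_J\ge0$ for all $J$. Constraints on all subsets arise in the same way in non-hierarchical random energy models [12]. We define the action of a route and the tunneling exponent by
$$\mathcal A=\sum_lt_l\,w(e_{j_l})-\mathbb E_\mu\ln m-\mathcal C,\qquad\theta(\Gamma)=\inf_{\rm admissible}\mathcal A . \tag{6}$$

For $k=0$ and $\kappa=v-1$, one finds $\mathcal A=q\ln2+\kappa t-\frac{q^2}2\ln(1-e^{-4t})$. The best direct route therefore has action
$$\theta_0=q\ln2+\frac\kappa4\ln\Big(1+\frac{2q^2}\kappa\Big)+\frac{q^2}2\ln\Big(1+\frac\kappa{2q^2}\Big). \tag{7}$$

**Proposition 1.** *Let $A,B$ be deterministic subcubes whose type tends to $\nu_*\otimes\nu_*$. Put $Z_t=\langle A|e^{-th}|B\rangle$, and let $\epsilon>0$.*

*(a) For each admissible route, of duration $T$, there is $c>0$ such that $\mathbb P(Z_T<e^{-N(\mathcal A+\epsilon)})\le e^{-cN}$ for large $N$.*

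*(b) For each $T$, w.h.p. $\sup_{t\le T}Z_t\le e^{-N(\theta-\epsilon)}$.*

Since $Z_T\le e^{o(N)}$, part (a) shows that $\theta\ge0$.

*Proof of (a).* Mixing $\mu$ with a small multiple of $\mu^0$ changes $\mathcal A$ arbitrarily little. Because $D$ is convex and $\Sigma(0)>0$, it makes $\mathcal C_J>0$ for all $J\neq\emptyset$. Choose types $\mu_N\to\mu$ that extend the type of $(A,B)$.

Take $k$ disjoint groups of $M_1=\lfloor M/k\rfloor$ clusters. Let $\mathcal N$ count the tuples $(C_1,\dots,C_k)$, one cluster from each group, such that $e(C_j)\le e_j$ and $(A,B,C_1,\dots,C_k)$ has type $\mu_N$. Let $P_J$ be the probability that a partial tuple indexed by $J$ meets the corresponding conditions, and let $P$ be that for a full tuple. By Stirling's formula, $M_1^{|J|}P_J=e^{N\mathcal C_J+o(N)}$.

By permutation symmetry, each valid partial tuple is completed with the same probability $P/P_J$. Sorting pairs of tuples by the set $J$ on which they coincide gives
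$$\frac{{\rm Var}\,\mathcal N}{(\mathbb E\mathcal N)^2}\le\sum_{J\ne\emptyset}\frac1{M_1^{|J|}P_J}\le e^{-cN}.$$
Thus $\mathcal N\ge e^{N\mathcal C-o(N)}$, except with exponentially small probability.

For each counted tuple, the paths that follow the schedule weigh at least $e^{-N(\mathcal A+\mathcal C)-o(N)}$. By fact iii), a given path does so for at most $K^k$ tuples. Summing over tuples proves (a). ∎

*Proof of (b).* Since $Z_{t+\eta}\ge e^{-Nv\eta}Z_t$, it suffices to treat one time $T$. Paths with more than $LN$ flips weigh at most $(2e^{eT-L})^N$, which is negligible for large $L$. By fact iii), the other paths meet a bounded number of clusters. We may therefore fix $k$ and bound the sum, over distinct $C_1,\dots,C_k$, of the weight $Z[C]$ of the paths meeting exactly these clusters.

The possible data $(\mu,e_1,\dots,e_k)$ form a compact set. It is thus enough to treat the tuples whose type and energies lie in a sufficiently small neighborhood of one such point. If some $\mathcal C_J<0$, Markov's inequality for the partial tuples shows that w.h.p. there are none. Otherwise there are w.h.p. at most $e^{N(\mathcal C+\epsilon)}$ of them, and it remains to prove
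$$Z[C]\le e^{-N(\theta+\mathcal C-2\epsilon)} . \tag{8}$$

The difficulty is that a path can enter and leave clusters an unbounded number of times. Let $F_1,\dots,F_k$ be nonempty compact subsets of $[0,T]$, and let $F_j^\zeta$ be their $\zeta$-neighborhoods. Define the step function
$$w_\zeta(t)=\min\big(\{v\}\cup\{w(e_j):t\in F_j^\zeta\}\big).$$
We compare two weights of one-spin paths, both with the boundary factors of $a$ and $b$:

- $m^-_\zeta$ counts the paths that, for each $j$, obey $c_j$ throughout $F_j^\zeta$.
- $m_\zeta^+$ counts the paths that, for each $j$, obey $c_j$ at some time within $\zeta$ of each point of $F_j$.

These weights have the same limit as $\zeta\downarrow0$. To see this, take a path counted in $m_\zeta^+$ for all $\zeta$. It is counted in $m_\zeta^-$ for small $\zeta$, unless it flips at a time $t\in F_j$ with $c_j\ne*$. In that case it disobeys $c_j$ on one side of $t$, so $t$ is an endpoint of a gap of $F_j$. There are countably many such times, so these paths have zero weight.

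Now choose at each time a label attaining $w_\zeta$. After a change on a set of arbitrarily small length, this is a schedule that uses each $j\ge1$ only inside $F_j^\zeta$. Its amplitude $m$ is at least $m^-_\zeta$. By (6),
$$\int w_\zeta-\mathbb E_\mu\ln m_\zeta^-\ge\theta+\mathcal C .$$
It follows that, for small $\zeta$,
$$\int w_\zeta-\mathbb E_\mu\ln m_\zeta^+\ge\theta+\mathcal C-\epsilon . \tag{9}$$
If the common limit of $m^\pm_\zeta$ vanishes somewhere on the support of $\mu$, the left side tends to $+\infty$, so (9) holds in that case too.

The tuples $(F_1,\dots,F_k)$ form a compact space in the Hausdorff metric. Cover it by finitely many balls, each with a radius $\zeta$ for which (9) holds at its center. To an $N$-spin path associate the closures of the sets of times it spends in $C_1,\dots,C_k$. If these lie in a given ball, each spin is counted in $m_\zeta^+$. The potential is then at least $w_\zeta$, up to the small error in the energies.

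Finally, $\mu\mapsto\mathbb E_\mu\ln m^+_\zeta$ is upper semicontinuous. The finitely many inequalities (9) therefore give (8) on a small enough neighborhood. Since $\epsilon$ is arbitrary, (b) follows. ∎

Entering a relay has an entropic cost, which limits what relays can gain.

**Proposition 2.** *For $\Gamma<\Gamma_{\rm c}$,*
$$\min\{\theta_0,\ (q+\alpha-\alpha_{\rm d})\ln2\}\le\theta\le\theta_0 .$$
*In particular $\theta>q\ln2$, and $\theta=\theta_0$ for $\Gamma$ close enough to $\Gamma_{\rm c}$.*

*Proof.* Let $h_\Omega=Nv-X$. The difference $h_\Omega-h$ is diagonal, nonnegative and supported on $\mathcal S$. Duhamel's formula, Hölder's inequality and (4) give
$$\langle\Omega|e^{-Th}-e^{-Th_\Omega}|\Omega\rangle=\int_0^Te^{-N\kappa t}\langle\Omega|(h_\Omega-h)e^{-(T-t)h}|\Omega\rangle\,dt\le\Big(\frac{|\mathcal S|}{2^N}\Big)^{1-1/r}e^{o(N)} .$$
Draw $A,B$ uniformly among words with $\lfloor Ns_*\rfloor$ free letters, independently of each other and of the clusters. Then $\mathbb E|A\rangle=2^{-Nq/2+O(1)}|\Omega\rangle$. Since $r$ is arbitrary, fact ii) and Markov's inequality give, w.h.p.,
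$$Z_T\le e^{-N\theta_0+o(N)}+2^{-N(q+\alpha-\alpha_{\rm d})+o(N)} .$$
Comparison with Proposition 1(a) bounds the action of every admissible route from below. The last assertion holds because $\kappa\to0$ at $\Gamma_{\rm c}$. ∎

For instance, take (1) with the values $p=0.7$, $\alpha=0.85$ and $V=1$ used in [3]. For $\Gamma\ge1/2$ one has $0.47\le q\le0.53$ and $\kappa\le1.53$. Then $\theta_0-q\ln2<0.31<(\alpha-\alpha_{\rm d})\ln2$, so $\theta=\theta_0$ on all of $[1/2,\Gamma_{\rm c})$.

***Level crossings.—*** We now pass from amplitudes between fixed subcubes to the gap of $H$.

**Theorem 1.** *The function $\theta$ is continuous on $(\Gamma_{\rm lc},\Gamma_{\rm c})$. For every closed interval $I$ of positive length in this range,*
$$-\frac1N\ln\min_{\Gamma\in I}\Delta(\Gamma)\longrightarrow\max_{\Gamma\in I}\theta(\Gamma)\quad\text{in probability.}$$

We prepare the proof in a form that also serves at $\Gamma_{\rm c}$. Fix $\Gamma_0\le\Gamma_{\rm c}$ and a small $\delta>0$. The quantities $s_*$, $q$ and $\theta$ refer to $\Gamma_0$ unless an argument is shown. Call a cluster *deep* if $g(A)\le\delta$ at $\Gamma_0$, and let $\mathcal D$ be the union of the deep clusters. Let $h'$ be $h$ with the deep clusters deleted.

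We keep $\Gamma$ in a small neighborhood $U$ of $\Gamma_0$, chosen last. On $U$, deep clusters have $g\le2\delta$ and the others have $g\ge\delta/2$. If $\Gamma_0<\Gamma_{\rm c}$, then also $g(\Omega)\ge\delta/2$. For bounded $t$, replacing $\Gamma$ by $\Gamma_0$ changes the entries of $e^{-th}$ and $e^{-th'}$ by factors $e^{O(N|U|)}$, which we absorb in the error terms.

The expected number of deep clusters is at most $e^{No_\delta}$. By uniqueness of the minimizer, w.h.p. their entropies are all within $o_\delta$ of $s_*$.

Condition on the other clusters and on the energies and entropies of the deep ones. A pair of deep clusters then has density at most $e^{No_\delta}$ with respect to $\mathbb P_*=(\nu_*\otimes\nu_*)^{\otimes N}$. A union bound gives the following property.

(P) *Let a set of pairs of words depend only on the clusters that are not deep, and have $\mathbb P_*$-measure at most $e^{-cN}$. If $\delta$ is small in terms of $c$, then w.h.p. it contains no pair of distinct deep clusters.*

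In particular, all such pairs have type within $o_\delta$ of $\nu_*\otimes\nu_*$. Deep clusters are therefore at extensive distance from each other, even when $\alpha<\alpha_{\rm sep}$.

**Lemma 2.** *Let $u\ge0$, $\|u\|_2=1$ and $\langle u,hu\rangle=o(N)$. If $u^2$ has mass at least $1/2$ on $\mathcal D$, then $\langle A|u\rangle\ge e^{-No_\delta}$ for some deep $A$. If it has mass at least $1/2$ outside $\mathcal D$, then $\Gamma_0=\Gamma_{\rm c}$ and $\langle\Omega|u\rangle\ge e^{-o(N)}$.*

*Proof.* The edges leaving $\mathcal D$ are not neutral, so they contribute $o(N)$ to the energy. The normalized restriction $\hat u$ of $u$ to the set in question thus has energy $o(N)$. By Jensen's inequality, $\sum_x\hat u_x\ge e^{{\rm Ent}(\hat u^2)/2}$.

In the first case, Lemma 1 bounds this below by $2^{Ns_*/2}e^{-No_\delta}$, and some deep cluster carries a fraction $e^{-No_\delta}$ of the sum. In the second case, Lemma 1 forces $\hat u^2$ to concentrate on the owner $\Omega$, with $g(\Omega)=o(1)$. The sum is then at least $2^{N/2-o(N)}$. ∎

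Write $\tilde h=h-E_0$, and let $\gamma=\Delta/\Gamma$ be its gap.

**Lemma 3.** *There are normalized $u_\pm\ge0$ with $\langle u_\pm,\tilde hu_\pm\rangle\le\gamma$ such that, for all $T>0$,*
$$T\gamma\ge\big\langle\psi,\min(e^{-T\tilde h}u_+,\,e^{-T\tilde h}u_-)\big\rangle .$$

*Proof.* Split a real first excited state into its positive and negative parts, $\phi=\phi_+-\phi_-$, and put $u_\pm=\phi_\pm/\|\phi_\pm\|_2$. The energy bound holds because $\langle\phi_+,\tilde h\phi_-\rangle\le0$.

By orthogonality, $\langle\psi,\phi_+\rangle=\langle\psi,\phi_-\rangle=:\beta>0$, and $\beta\le\|\phi_\pm\|_2$. Pair the identity $e^{-T\gamma}|\phi|=|e^{-T\tilde h}\phi_+-e^{-T\tilde h}\phi_-|$ with $\psi$. This gives
$$\beta(1-e^{-T\gamma})=\big\langle\psi,\min(e^{-T\tilde h}\phi_+,\,e^{-T\tilde h}\phi_-)\big\rangle .$$
The claim follows from $\phi_\pm\ge\beta u_\pm$. ∎

*Proof of Theorem 1.* Fix $\Gamma_0\in(\Gamma_{\rm lc},\Gamma_{\rm c})$ and $\epsilon>0$. We find $U$ such that, for each interval $I\subset U$ of positive length, $-N^{-1}\ln\min_I\Delta$ is w.h.p. within $O(\epsilon)$ of $\theta(\Gamma_0)$. Applying this at two nearby fields proves continuity. A finite cover then proves the theorem.

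*Lower bound on the gap.* Choose an admissible route of duration $T$ with $\mathcal A\le\theta+\epsilon$. Given two distinct deep clusters $A,B$, change at most $\zeta N$ of their letters by a fixed rule, with $\zeta=o_\delta$, so that their type becomes $\nu_*\otimes\nu_*+O(1/N)$.

Apply Proposition 1(a) to the modified pair and the other $M-2$ clusters. The expected number of pairs for which it fails is at most $e^{No_\delta-cN}$, which tends to zero for small $\delta$. By (3), w.h.p. all pairs satisfy
$$\langle B|e^{-(T+2\zeta)h}|A\rangle\ge e^{-N(\theta+3\epsilon)} . \tag{10}$$
For $A=B$ the same bound follows from the paths inside $A$.

We may assume $\gamma\le1$. Lemma 2 then provides deep clusters $A_\pm$ and $B$ for $u_\pm$ and $\psi$. Put $t=\delta^{-1/2}$ and $T'=T+2\zeta+2t$. Applying (2), then (10), then (2) again, we get
$$e^{-T'\tilde h}u_\pm\ge e^{-N(\theta+3\epsilon+o_\delta)}|B\rangle .$$
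Lemma 3 now gives $\gamma\ge e^{-N(\theta+4\epsilon)}$ throughout $U$.

*Upper bound on the gap.* Here we choose a small $\zeta$ first and then $\delta$. Let $I=[\Gamma_1,\Gamma_2]$. Split $\mathcal D=\mathcal D_1\cup\mathcal D_2$ according to whether the entropy of a cluster is below or above the midpoint of $s_*(\Gamma_1)<s_*(\Gamma_2)$.

The mass of $\psi^2$ on $\mathcal D_1$ tends to $1$ at $\Gamma_1$ and to $0$ at $\Gamma_2$. Its mass on $\mathcal D$ tends to $1$ throughout $I$. By continuity, at some $\Gamma\in I$ both parts have mass $1/2+o(1)$. We work at that field.

By Lemma 1(a), the restriction of $\tilde h$ to $\mathcal D^c$ has lowest eigenvalue at least $N\delta/3$. Let $G$ be its inverse, extended by zero, and put
$$\psi_i=(1+GX)(\psi1_{\mathcal D_i}),\qquad i=1,2 .$$
Then $\tilde h\psi_i=0$ outside $\mathcal D$, and $\psi=\psi_1+\psi_2$. The ratio $\psi_1/\psi$ equals $1$ on $\mathcal D_1$ and $0$ on $\mathcal D_2$, so its variance under $\psi^2$ is at least $1/4-o(1)$. The variational principle gives
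$$\gamma/5\le\langle\psi_1,\tilde h\psi_1\rangle=-\langle\psi_1,\tilde h\psi_2\rangle=\langle\psi1_{\mathcal D_1},XGX\,\psi1_{\mathcal D_2}\rangle .$$

Write $G$ as the time integral of the restricted semigroup. Times beyond $T=3(\theta+1)/\delta$ contribute at most $e^{-N\theta}$. At earlier times the semigroup is at most $e^{o(N)}e^{-th'}$, because its paths avoid $\mathcal D$. We also have $X\le\zeta^{-1}e^{Nv\zeta}e^{-\zeta h'}$, and (5) gives $\psi1_A\le e^{No_\delta}|A\rangle$ for each deep $A$. Hence
$$\gamma\le5e^{-N\theta}+e^{N(o_\delta+o_\zeta)}\max_{A\ne B\ {\rm deep}}\ \sup_{t\le T+2}\langle A|e^{-th'}|B\rangle . \tag{11}$$

Since $T$ grows as $\delta$ decreases, we cannot simply take a union bound in Proposition 1(b). We use concentration of measure instead. Let $\mathcal G$ be the set of pairs of words that satisfy, at $\Gamma_0$,
$$\sup_{t\le T+4}\langle A'|e^{-th'}|B'\rangle\le e^{-N(\theta-\epsilon)} .$$
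This set depends only on the clusters that are not deep. As $e^{-th'}\le e^{-th}$, Proposition 1(b) gives $\mathbb P_*(\mathcal G)\ge1/2$ w.h.p.

By the bounded differences inequality [11], the pairs at Hamming distance more than $\zeta N$ from $\mathcal G$ then have measure at most $e^{-\zeta^2N}$ for large $N$. This rate does not depend on $T$. By (P), every deep pair is within $\zeta N$ of $\mathcal G$ once $\delta$ is small.

Applying (3) to $h'$ bounds the maximum in (11) by $e^{-N(\theta-\epsilon-o_\zeta)}$. Thus $\gamma\le e^{-N(\theta-2\epsilon)}$. ∎

***The first order transition.—*** The mass of $\psi^2$ on $\mathcal S$ tends to $1$ below $\Gamma_{\rm c}$. Above $\Gamma_{\rm c}$ it tends to $0$, by fact ii) and the remark after (5). Hence w.h.p. there is a field $\Gamma_N\in[\Gamma_{\rm c}/2,2\Gamma_{\rm c}]$ at which this mass is $1/2$, and every such field tends to $\Gamma_{\rm c}$.

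**Theorem 2.** *With $q_{\rm c}=q(\Gamma_{\rm c})$, w.h.p.*
$$\Delta(\Gamma_N)=2^{-Nq_{\rm c}/2+o(N)} .$$
*For every interval $I$ as in Theorem 1, there is $c>0$ such that w.h.p.*
$$\min_I\Delta\le e^{-cN}\Delta(\Gamma_N)^2 .$$

*Proof.* Take $\Gamma_0=\Gamma_{\rm c}$ and $t=\delta^{-1/2}$. By Lemma 2, $\langle\Omega|\psi\rangle\ge e^{-o(N)}$.

For the lower bound we may assume $\gamma\le1$. By Lemma 2, each $u_\pm$ has overlap at least $e^{-No_\delta}$ with some $|A\rangle$, where $A$ is deep or equal to $\Omega$. Since $\langle\Omega|A\rangle=2^{-N(1-s(A))/2}$, two uses of (2) give
$$e^{-2t\tilde h}u_\pm\ge2^{-Nq_{\rm c}/2}e^{-No_\delta}|\Omega\rangle .$$
Lemma 3 yields $\gamma\ge2^{-Nq_{\rm c}/2}e^{-No_\delta}$.

For the upper bound, let $\chi>0$ be the normalized ground state of $h'$, with eigenvalue $E_0+\lambda=o(N)$. By the remark after (5), $\|\chi\|_\infty\le2^{-N/2+o(N)}$. This gives $\langle\Omega|\chi\rangle\ge e^{-o(N)}$ and, with fact ii), $\|\chi1_{\mathcal S}\|_2\to0$. Using (2) with $A=\Omega$, we obtain
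$$e^{-No_\delta}\le\langle\chi,e^{-t\tilde h}\psi\rangle=\langle\chi,\psi\rangle\le2^{-1/2}+o(1).$$
The difference $h'-h$ is diagonal, nonnegative and supported on $\mathcal D$. Therefore
$$\gamma\,(1-\langle\chi,\psi\rangle^2)\le\langle\chi,\tilde h\chi\rangle\le\lambda,\qquad \lambda\langle\chi,\psi\rangle=\langle\chi,(h'-h)\psi\rangle\le Nv\|\chi\|_\infty|\mathcal D|^{1/2}.$$
As $|\mathcal D|\le2^{Ns_*}e^{No_\delta}$, we get $\gamma\le2^{-Nq_{\rm c}/2}e^{No_\delta}$. Letting $\delta\to0$ proves the first claim.

The second claim follows from Theorem 1, since $\theta>q\ln2\ge q_{\rm c}\ln2$. ∎

By (7), $\theta\to q_{\rm c}\ln2$ as $\Gamma\uparrow\Gamma_{\rm c}$. So when $\Gamma_{\rm lc}<\Gamma_{\rm c}$, no power larger than two works for all $I$.

***When relays win.—*** For high barriers the problem becomes geometric. Let $Y$ count the conflicts between consecutive letters of $a,c_1,\dots,c_k,b$. Define the *relay distance*
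$$d_*=\inf\mathbb E_\mu Y ,$$
where the infimum runs over all $k\ge0$ and all $\mu$ that are admissible with $e_1=\dots=e_k=e_{\rm m}$. It does not depend on $V$. The choice $k=0$ gives the Hamming value $q^2/2$.

Let $\Phi(z)=1-z+z\ln z$, and let $\Phi^{-1}$ be the inverse of its restriction to $[0,1]$.

**Theorem 3.** *(a) For $\Gamma<\Gamma_{\rm c}$ we have $\theta\ge q\ln2+d_*\ln v$. As $V\to\infty$ at fixed $\Gamma$,*
$$\theta/\ln V\to d_*,\qquad\theta_0/\ln V\to q^2/2 .$$

*(b) For any $p$, if $\alpha_{\rm d}<\alpha\le1-p(2-p)(1-\alpha_{\rm d})$, then $d_*\le\dfrac p{2-p}\cdot\dfrac{q^2}2$.*

*(c) Let $p\to0$ with $(1-\alpha)\ln2=\rho p^2/2$ and $\rho\in(0,1)$ fixed. Then, uniformly in $\Gamma$,*
$$\frac{d_*}{q^2/2}\to\min_{n\ge1}\ n\,\Phi^{-1}\Big(\frac{n-1}n\,\rho\Big), \tag{12}$$
*where the $n$-th term is the optimum with $n-1$ relays.*

*Proof of (a).* Take an admissible route and $v_0\in(1,v)$. Multiply the durations of its free flights by $v/v_0$, and lower $V$ so that $v$ becomes $v_0$. The new $V$ is still positive, and the first term of $\mathcal A$ is unchanged.

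No matrix entry in the product defining $m$ decreases. A flight between conflicting letters contributes $\sinh t$, which grows by a factor at least $v/v_0$. The mean number of such flights is at least $d_*$, because erasing loops from the schedule and dropping unused relays preserves admissibility. The new action is therefore at most $\mathcal A-d_*\ln(v/v_0)$. By Proposition 2 it is at least $q\ln2$. Letting $v_0\downarrow1$ gives the lower bound.

Conversely, given $\mu$, visit the relays in order for unit time each, with flights of duration $1/v$. A spin needs to flip during a flight only at a conflict, so $m\ge c\,v^{-Y}$ with $c>0$ independent of $V$. Hence $\mathcal A\le\mathbb E_\mu Y\,\ln v+O(1)$. The limit for $\theta_0$ follows from (7).

*Proof of (b).* Use one relay. Draw $c_1$ from $\nu$ conditioned not to conflict with $a$, or, when $a=*$, not to conflict with $b$. Then
$$D(\mu\|\mu^0)=(1-s_*^2)(1-\alpha_{\rm d})\ln2 .$$
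Since $s_*>1-p$, this law is admissible. A conflict remains only if $a$ and $b$ conflict and $c_1=a$. This has probability $\frac{q^2}2\cdot\frac p{2-p}$.

*Proof of (c).* The bound $D(\nu_*\|\nu)\le\rho p^2/2$ gives $q/p\to1$. Let $n=k+1$ be the number of links in the chain $a,c_1,\dots,c_k,b$.

For the lower bound, fix $\lambda>0$ and compute $\mathbb E_{\mu^0}e^{-\lambda Y}$ one link at a time. Under the law tilted by the earlier links, the current letter is frozen with probability $p(1+o(1))$, because its predecessor is free with probability $1-O(p)$. Each link thus contributes a factor $1-(1-e^{-\lambda}+o(1))p^2/2$, uniformly in $n$.

The entropy inequality $\lambda\mathbb E_\mu Y\ge-\ln\mathbb E_{\mu^0}e^{-\lambda Y}-D(\mu\|\mu^0)$ now gives
$$\lambda\,\mathbb E_\mu Y\ge\frac{p^2}2\big[n(1-e^{-\lambda}-o(1))-(n-1)\rho\big].$$
A choice with $1-e^{-\lambda}>\rho$ excludes all but boundedly many $n$. For these, optimizing over $\lambda$ gives the $n$-th term of (12), since $\Phi(z)=\sup_{\lambda>0}(1-e^{-\lambda}-\lambda z)$ on $[0,1]$.

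For the upper bound, fix $n\ge2$ and $z\in(0,1)$ with $n\Phi(z)<(n-1)\rho$. Let $\mu$ have density $z^Y/\mathbb E_{\mu^0}[z^Y|a,b]$ with respect to $\mu^0$. Then $\mathbb E_\mu Y\sim nzp^2/2$.

Let $\ell_J$ count the links with both ends in $J\cup\{a,b\}$, and let $Y_J$ count the conflicts on them. The density $f_J$ of $\mu_J$ is $z^{Y_J}(1+O(p))$, and it is $1+O(p^2)$ when all its letters are free. Since $\Phi(1+y)=O(y^2)$, sorting by the number of frozen letters gives
$$D(\mu_J\|\mu_J^0)=\mathbb E_{\mu^0}\Phi(f_J)=\frac{p^2}2\big(\ell_J\Phi(z)+o(1)\big).$$
For the full set $\ell_J=n$, and for a proper subset $\ell_J\le|J|$. So $\mu$ is admissible for small $p$. ∎

The $n$-th term of (12) is below $1$ exactly when $\rho>1-\ln n/(n-1)$. In this limit, relays therefore start to pay at $\rho=1-\ln2\approx0.307$. The separation threshold $\alpha_{\rm sep}$ corresponds to $\rho=1/2$. For $1-\ln2<\rho<1/2$, small $p$ and large $V$, relays thus control the gap although all clusters are far apart.

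As $\rho\uparrow1$, the $n$-th term tends to $1/(1-\ln z_n)$, where $z_n=\Phi^{-1}(1-1/n)$. These limits are positive and tend to zero with $n$. The optimal number of relays in (12) therefore diverges, through infinitely many changes that accumulate at $\rho=1$.

Finally, suppose $\alpha>\alpha_{\rm sep}$. The law of the first link of an admissible chain has relative entropy at most $2(1-\alpha)\ln2<-\ln(1-p^2/2)$ with respect to $\nu\otimes\nu$. Its probability of conflict is therefore bounded below, uniformly in $\Gamma$, and so is $d_*$. By Theorem 3(a), $\theta\to\infty$ as $\Gamma\to0$. In example (1) with separated clusters, no single exponential rate bounds all the crossing gaps from below.

***Conclusions.—*** For finite $V$, $\alpha_{\rm d}<\alpha<1$ and a complexity $\Sigma$ as specified above, we have shown the following.

*i)* In each closed interval of positive length inside $(\Gamma_{\rm lc},\Gamma_{\rm c})$, the smallest gap has exponent $\max\theta$, with $\theta$ given by (6). Near $\Gamma_{\rm c}$, $\theta$ reduces to the direct value (7).

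*ii)* The gap at the first order transition has exponent $\frac12q_{\rm c}\ln2$. Every such interval of crossings contains a gap exponentially smaller than its square.

*iii)* For high barriers the exponent is governed by the relay distance. This can be strictly smaller than the Hamming distance, even when the clusters are well separated.

The results concern exponential rates only. We have not solved (6) in closed form for all parameters, and we have not treated $V=\infty$. Whether relays also control tunneling in random $k$-SAT or coloring, where clusters are correlated, remains open.

---

[1] T. Jörg, F. Krzakala, J. Kurchan and A. C. Maggs, Phys. Rev. Lett. **101**, 147204 (2008), arXiv:0806.4144.

[2] B. Altshuler, H. Krovi and J. Roland, arXiv:0908.2782; M. H. S. Amin and V. Choi, Phys. Rev. A **80**, 062326 (2009). See also S. Knysh, arXiv:1506.08608.

[3] L. Foini, G. Semerjian and F. Zamponi, Phys. Rev. Lett. **105**, 167204 (2010), arXiv:1006.1736.

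[4] T. Mora and L. Zdeborová, J. Stat. Phys. **131**, 1121 (2008), arXiv:0710.3804.

[5] V. Bapst, L. Foini, F. Krzakala, G. Semerjian and F. Zamponi, Phys. Rep. **523**, 127 (2013), arXiv:1210.0811.

[6] C. L. Baldwin and C. R. Laumann, arXiv:1803.02410.

[7] E. Farhi, J. Goldstone, D. Gosset, S. Gutmann and P. Shor, arXiv:1010.0009.

[8] J. Adame and S. Warzel, arXiv:1412.8342.

[9] C. Manai and S. Warzel, arXiv:2202.00334 and arXiv:1909.07180.

[10] B. Helffer and J. Sjöstrand, Math. Nachr. **124**, 263 (1985).

[11] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013). We use the following form of the bounded differences inequality: a function of $N$ independent variables that changes by at most $1$ with each of them deviates from its mean by $t$ or more, in a given direction, with probability at most $e^{-2t^2/N}$.

[12] E. Bolthausen and N. Kistler, Ann. Appl. Probab. **16**, 1 (2006).
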